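# A Short Proof of the Convergence Rate of Cross-Validated Local Linear Bandwidths

Claude

*Autonomous unpublished manuscript*

*Abstract:* Li and Racine (2004) state that, with $q$ continuous regressors, the cross-validated bandwidths of the local linear estimator have relative error $O_p(n^{-\min\{q/2,2\}/(q+4)})$. We give a short proof that uses no U-statistic decompositions and keeps their conditions on the errors, the kernel and the range of bandwidths. A condition at the boundary of the support must be added. The stated rate holds for every $q$ if the criterion carries a Lipschitz weight supported in the interior. For the unweighted criterion, on a union of axis-parallel cubes of common side, the exponent is $\min\{q/2,1\}$. This is the stated rate for $q\le2$. For $q\ge3$ we show that it cannot be improved, so the original statement is false. Under the same smoothness and boundary conditions, the proof extends to discrete regressors.

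*Key words and phrases:* Bandwidth selection, boundary effects, cross-validation, Efron–Stein inequality, local linear regression.

## 1. Introduction

There is a substantial literature on how far a cross-validated bandwidth lies from its target; see Härdle and Marron (1985), Härdle, Hall and Marron (1988), Racine and Li (2004) and Hall, Li and Racine (2007) for kernel estimators, and Xia and Li (2002) for univariate local polynomials. Recently Lee, Ryu, Lee and Jeon (2026) found the limit, without a rate, of a scalar bandwidth chosen by $L$-fold cross-validation on a manifold. The multivariate local linear case is Theorem 2.1 of Li and Racine (2004). Their proof linearizes the estimator, removes its random denominator, and applies the Hoeffding decomposition to a list of second- and third-order U-statistics. These calculations are made at a fixed bandwidth, and the passage to the minimizer is only asserted.

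In this paper we replace those calculations by one mean bound and one variance bound. Three observations make this possible. First, the criterion has a smooth minorant that agrees with it at the benchmark bandwidth, so the local design matrices never need to be inverted uniformly. Second, crude bounds already give the rate: the errors contribute a relative term $h^{q/2}$, and the design contributes $(nh^q)^{-1/2}\asymp h^2$. Third, if the bounds are written in a norm that includes mixed first derivatives in the bandwidths, uniformity follows by integration.

The published theorem concerns the unweighted criterion on an arbitrary compact support, and in that form it is false. We prove its rate in all dimensions with an interior weight, and for $q\le2$ without a weight on unions of cubes. For $q\ge3$ without a weight we obtain the sharp, slower rate on such supports.

The tools are borrowed. Treating the criterion as a quadratic form in the errors follows Härdle, Hall and Marron (1988), and weighting it follows Härdle and Marron (1985). Inequality (A.2) is the standard Sobolev inequality for mixed derivatives; Martins-Filho and Saraiva (2012) use a one-dimensional version for random bandwidths. The final dyadic argument is that of van der Vaart and Wellner (1996, Theorem 3.2.5). For existence of optimal bandwidth vectors see Yang and Tschernig (1999), and for boundary behavior see Ruppert and Wand (1994).

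## 2. The Rate of Convergence: Continuous Regressors

Let $y_i=g(x_i)+u_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^q$ has density $f$, and let $\sigma^2(x)=E(u_i^2|x_i=x)$. Products and quotients of vectors are taken componentwise. Put
$$K(v)=\prod_s w(v_s),\qquad p(v)=(1,v')',\qquad v_{ij}=(x_j-x_i)/h .$$
The leave-one-out estimate $\hat g_{-i}(x_i)$ is the intercept in the regression of $y_j$ on $p(v_{ij})$, $j\ne i$, with weights $K(v_{ij})$. If this regression is singular, any convention may be used, including an infinite loss. For a weight function $M\ge0$, let
$$CV(h)=\frac1n\sum_iM(x_i)[y_i-\hat g_{-i}(x_i)]^2,\tag{2.1}$$
$$CV_L(h)=\int\beta(x)^2M(x)f(x)\,dx+\frac{B_0}{nh_1\cdots h_q}.\tag{2.2}$$
Here $\beta=(\kappa_2/2)\sum_sg_{ss}h_s^2$, $B_0=\kappa^q\int_{\mathcal S}\sigma^2M$, $\kappa=\int w^2$, $\kappa_2=\int v^2w$, and $\mathcal S$ is the support of $x_i$. We make the following assumptions.

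**(A1)** The pairs $(x_i,y_i)$ are i.i.d., $E(u_i|x_i)=0$ and $Eu_i^4<\infty$. The set $\mathcal S$ is compact and $\inf_{\mathcal S}f>0$. On $\mathcal S$, each of $g,f,\sigma^2$ agrees with a $C^4$ function on $\mathbb R^q$.

**(A2)** $w$ is a bounded symmetric density with $\int v^4w<\infty$. For some integer $m>\max\{2+4/q,1+q/2\}$, it is $m$ times differentiable and $\int|v^sw^{(s)}(v)|dv<\infty$ for $s\le m$.

**(A3)** $CV_L$ has a unique minimizer $h^0$ in $(0,\infty)^q$. By scaling, $h^0=a^0n^{-1/(q+4)}$ with $a^0$ fixed.

**(A4)** $\hat h$ minimizes $CV$ over $H_n=\{h\in(0,\eta_n]^q:nh_1\cdots h_q\ge t_n\}$, where $\eta_n\to0$, $t_n\to\infty$, and $h^0\in H_n$ for large $n$.

These are Li and Racine's conditions, with (A3) their (2.7). We read differentiability in (A1) as continuous differentiability, as their proof does. The sequences $\eta_n$ and $t_n$ may converge arbitrarily slowly. We add one of two boundary conditions.

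**(M1)** $M$ is Lipschitz and its support lies in the interior of $\mathcal S$.

**(M2)** $M\equiv1$, and $\mathcal S$ is a union of closed axis-parallel cubes of a common side.

Condition (M1) places no restriction on the shape of $\mathcal S$. Condition (M2) covers every finite union of boxes.

**Theorem 2.1.** *Assume* (A1)–(A4). *Then, for $s=1,\dots,q$,*
$$(\hat h_s-h_s^0)/h_s^0=O_p(n^{-\epsilon/(q+4)}),$$
*where $\epsilon=\min\{q/2,2\}$ under* (M1) *and $\epsilon=\min\{q/2,1\}$ under* (M2).

Some condition on $\mathcal S$ is needed when $M\equiv1$, even for $q=1$. Take a compactly supported $w$ and a uniform design on $\{0\}\cup\bigcup_{j\ge1}[2^{-j},2^{-j}+2^{-10j}]$. When $n=2^{10j}$, the $j$th interval holds exactly one observation with probability bounded away from zero. Its distance from the other observations is at least of order $n^{-1/10}$, so its leave-one-out fit is undefined near $h^0$. The next result shows that the loss of rate under (M2) is also unavoidable.

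**Proposition 2.1.** *For each $q\ge3$ there is a model on $[0,1]^q$, satisfying* (A1)–(A4) *and* (M2), *in which $n^{1/(q+4)}(\hat h-h^0)/h^0$ converges in probability to a nonzero vector.*

Asymptotic normality of the full-sample estimator $\hat g$, computed at $\hat h$, follows from the same bounds. For $q\ge5$ we add a moment condition to those of Li and Racine's Theorem 2.2.

**Theorem 2.2.** *Under the conditions of Theorem* 2.1, *let $x$ be interior to $\mathcal S$, and suppose that $q\le4$ or that $E(u_i^4|x_i)$ is bounded. Then, in distribution,*
$$\sqrt{n\hat h_1\cdots\hat h_q}\Big[\hat g(x)-g(x)-\frac{\kappa_2}2\sum_sg_{ss}(x)\hat h_s^2\Big]\to N\big(0,\kappa^q\sigma^2(x)/f(x)\big).$$

## 3. The Rate of Convergence: Mixed Regressors

Now let $x=(x^c,x^d)$ have support $\mathcal S\times\mathcal S^d$, where $\mathcal S^d$ is a finite set of $q_d$-vectors. The fit is linear in $x^c$, its weights are multiplied by $\prod_s\lambda_s^{\mathbf 1(x^d_{is}\ne x^d_{js})}$, and $M$ depends on $x^c$ only. In (2.2), let the integrals include a sum over $x^d$, and add $\sum_s\lambda_sD_s$ to $\beta$, where
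$$D_s(x)=\sum_{\tilde x}[g(\tilde x)-g(x)]f(\tilde x)/f(x).$$
The sum is over points $\tilde x$ that differ from $x$ only in the $s$th discrete coordinate.

**Theorem 3.1.** *Assume* (A1) *in each cell,* (A2), *and either* (M1) *or* (M2). *Let $CV_L$ have a unique minimizer $(h^0,\lambda^0)$ on $(0,\infty)^q\times[0,\infty)^{q_d}$, and let* (A4) *hold for $(h,\lambda)$ on $H_n\times[0,\eta_n]^{q_d}$. Then the conclusion of Theorem* 2.1 *holds, and $\hat\lambda_s-\lambda_s^0=O_p(n^{-(2+\epsilon)/(q+4)})$.*

Under (M1) these are the rates in Li and Racine's Theorem 3.1. Our $D_s$ corrects their formula, and we retain the four derivatives of (A1) where their mixed-data assumptions list two.

## 4. Concluding Remarks

The two entries in $\min\{q/2,2\}$ come from separate elementary bounds. Without a weight, the boundary layer adds a third term of relative size $h$, which dominates once $q\ge3$. We have not treated the unweighted criterion on supports outside (M2), such as a disc. Like the original theorem, ours excludes regressors that enter linearly or are irrelevant.

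## A. Proofs for Section 2

Write
$$\theta_s=\log h_s,\quad \tau=|h|,\quad N=nh_1\cdots h_q,\quad \rho=\tau^4+N^{-1},\quad \tau_0=n^{-1/(q+4)}.$$
Since $N\le n\tau^q$, we have $\rho\ge\tau_0^4$. All bounds are uniform over $h$ with $\tau$ small and $N$ large. The constants $C$ and $c$ may increase from line to line. We set $f=0$ outside $\mathcal S$ and $M_i=M(x_i)$.

For a function $F$ of $\theta$, define at each point
$$\|F\|=\sum_{J\subset\{1,\dots,q\}}|\partial_JF|,\qquad \partial_J=\prod_{s\in J}\partial/\partial\theta_s ,$$
and write $F=O_*(a)$ if $\|F\|\le Ca$. The product rule gives $\|F\tilde F\|\le C\|F\|\|\tilde F\|$. If $\Phi$ is smooth with derivatives of polynomial growth, the chain rule and the fundamental theorem of calculus give
$$\|\Phi(F)\|\le C(1+\|F\|)^c,\qquad\|\Phi(F)-\Phi(\tilde F)\|\le C\|F-\tilde F\|(1+\|F\|+\|\tilde F\|)^c.\tag{A.1}$$

On an interval of length $r$, a function differs from its average by at most $r$ times the average modulus of its derivative. Applied in each coordinate of a cube $Q$ of side $r\le2$, this gives $|F-\operatorname{av}_QF|\le\sum_{J\ne\emptyset}r^{|J|}\operatorname{av}_Q|\partial_JF|$. Hence
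$$\sup_Q|F|\le C\operatorname{av}_Q\|F\|,\qquad\operatorname{osc}_QF\le Cr\operatorname{av}_Q\|F\|.\tag{A.2}$$

Assumption (A2) forces $m\ge4$. On a unit interval $I$, Taylor's formula and the equivalence of norms on cubics give $\sup_I(w+|w'|)\le C\int_I(w+|w^{(4)}|)$. Multiplying by $v^4$ and summing over intervals away from the origin shows that $(1+v^4)(w+|w'|)$ is bounded and integrable. Therefore so is
$$k(v)=(1+|v|)^3\prod_s\{w(v_s)+|v_sw'(v_s)|\}.$$
Let $F$ be $K$ or $K^2$ times a monomial of degree $j\le3$. With $v=z/h$, the derivative in $\theta_s$ of $F(v)/N$ is $-(F+v_s\partial F/\partial v_s)/N$. Thus, for a function $U$ not depending on $h$,
$$\Big\|\frac{F(v)}N\Big\|\le C(1+|v|)^{j-3}\frac{k(v)}N,\qquad\Big\|\int F(v)U(hv)dv\Big\|\le C\int(1+|v|)^{j-3}k(v)|U(hv)|dv.\tag{A.3}$$

**A smooth minorant.** Let $R(x,z)=g(x+z)-g(x)-z'\nabla g(x)$. With $K$ and $p$ evaluated at $v_{ij}$, put
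$$a_{ij}=N^{-1}\big(Kpp',\ \tau^{-2}Kp\,R(x_i,x_j-x_i),\ K^2pp'\sigma^2(x_j)\big),\qquad A_i=(S_i,T_i,V_i)=\sum_{j\ne i}a_{ij},$$
and $\bar A(x)=(\bar S,\bar T,\bar V)=nE(a_{12}|x_1=x)$. Let $P_{ij}=k(v_{ij})/N$ for $i\ne j$, and $P_{ii}=0$. By (A.3), $\|a_{ij}\|\le CP_{ij}$ and $\|\bar A\|\le C$.

Under (M1) or (M2), every $x\in\mathcal S$ with $M(x)>0$ is a vertex of an axis-parallel cube of fixed size inside $\mathcal S$. Also, $K$ gives mass $2^{-q}$ to each orthant. Hence $\bar S(x)=\int Kpp'f(x+hv)dv$ stays in a fixed compact set of positive definite matrices. Choose a smooth $\psi$ with values in $[0,1]$, compactly supported among the positive definite matrices, and equal to one within some distance $2\gamma>0$ of that set.

Put $\ell(S)=\psi(S)S^{-1}e_1$, where $e_1=(1,0,\dots,0)'$, and $\psi_i=\psi(S_i)$. Define $L_{ii}=0$ and, for $j\neq i$,
$$L_{ij}=N^{-1}K(v_{ij})\ell(S_i)'p(v_{ij}).$$
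Finally let
$$b_i=\tau^2\ell(S_i)'T_i,\qquad\xi_i=b_i+\sum_jL_{ij}u_j,\qquad Z=\frac1n\sum_iM_i\{\xi_i^2-2u_i\xi_i-(1-\psi_i)u_i^2\}.$$
The local linear fit reproduces linear functions, so $\xi_i=\psi_i[\hat g_{-i}(x_i)-g(x_i)]$ whenever $\psi_i>0$. For $0\le\psi\le1$ we have $(u-e)^2\ge\psi(u-e)^2\ge\psi u^2-2u\psi e+(\psi e)^2$. Hence
$$Z\le CV-\frac1n\sum_iM_iu_i^2,\quad\text{with equality if }\psi_i=1\text{ whenever }M_i>0.\tag{A.4}$$

Every random coefficient below is bounded in terms of
$$d_i=1+\sum_jP_{ij}+N^{1/2}\|A_i-\bar A(x_i)\|,\qquad G_j=d_j^c+\sum_iP_{ij}d_i^c .$$
With $\bar\ell=\ell(\bar S)$, $\bar b=\tau^2\bar\ell'\bar T$ and $\bar\Omega=\bar\ell'\bar V\bar\ell$, define
$$\mathcal R=\int(\bar b^2+\bar\Omega/N)Mf\,dx.$$
Lemmas A.1 to A.3, proved after the theorem, show that $d_i$ has bounded moments of all orders and that
$$E\|Z-EZ\|^2\le C\rho/n,\qquad\|EZ-\mathcal R\|\le C\rho N^{-1/2},\tag{A.5}$$
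$$|\mathcal R-CV_L|+|\nabla_\theta(\mathcal R-CV_L)|\le\begin{cases}C\rho\tau^2&\text{under (M1)},\\ C\rho\tau&\text{under (M2)}.\end{cases}\tag{A.6}$$

**Proof of Theorem 2.1.** In the variables $\zeta_s=h_s^2/\tau_0^2$,
$$\tau_0^{-4}CV_L=\chi(\zeta)=\zeta'\Lambda\zeta+B_0(\zeta_1\cdots\zeta_q)^{-1/2},$$
with $\Lambda$ positive semidefinite. Assumption (A3) forces $B_0>0$, since otherwise shrinking $\zeta$ would not increase $\chi$. It also forces $\Lambda\zeta\ne0$ for every nonzero $\zeta\ge0$, since otherwise moving in that direction would not increase $\chi$. So $\zeta'\Lambda\zeta\ge|\zeta|^2/C$ for $\zeta\ge0$. The second term of $\chi$ has positive definite Hessian. It follows that
$$CV_L\asymp\rho,\qquad CV_L(h)-CV_L(h^0)\ge C^{-1}\tau_0^4\min\{|\theta-\theta^0|^2,1\}.\tag{A.7}$$

*Step 1: comparison.* At $h^0$, $N$ is a positive power of $n$ up to a constant. Markov's inequality with a high moment gives $P(\max_id_i\ge\gamma N^{1/2})\to0$. So (A.4) is an equality at $h^0$ with probability tending to one, and then
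$$Z(\hat h)\le Z(h^0).\tag{A.8}$$

*Step 2: consistency.* On $H_n$ we have $1/n\le h_s\le1$, so $O((\log n)^q)$ unit cubes in $\theta$ cover $H_n$. On each cube $\rho$ varies by a bounded factor. By (A.2), (A.5) and $n\rho\ge\tau_0^{-q}$,
$$E\sup_{H_n}|Z-EZ|/\rho\le C(\log n)^q\tau_0^{q/2}\to0 .$$
With (A.5)–(A.7), this gives $\sup_{H_n}|Z/CV_L-1|=o_p(1)$. Now (A.7) and (A.8) imply $\hat\theta-\theta^0=o_p(1)$.

*Step 3: the rate.* Let $Q_r$ be the cube with center $\theta^0$ and side $2r\le2$. On it, $\rho\asymp\tau_0^4$ and $N^{-1/2}\asymp\tau_0^2$. By (A.2), (A.5) and (A.6),
$$E\operatorname{osc}_{Q_r}(Z-CV_L)\le Cr\tau_0^{4+\epsilon}.$$
If (A.8) holds and $r/2<|\hat\theta-\theta^0|\le r$, then (A.7) shows that this oscillation is at least $\tau_0^4r^2/C$. That event has probability at most $C\tau_0^\epsilon/r$. Summing over $r=2^j\tau_0^\epsilon\le1$ with $j>j_0$ gives
$$P(|\hat\theta-\theta^0|>2^{j_0}\tau_0^\epsilon)\le C2^{-j_0}+o(1),$$
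which proves the theorem. ∎

**Lemma A.1.** *For all fixed $c$ and $\nu\ge2$, $E(d_i^\nu|x_i,x_j)\le C$ and $E(G_j^\nu|x_j)\le C$.*

**Proof.** Rosenthal's (1970) inequality states that, for independent centered $X_l$,
$$E\Big|\sum X_l\Big|^\nu\le C_\nu\Big\{\Big(\sum EX_l^2\Big)^{\nu/2}+\sum E|X_l|^\nu\Big\}.$$
Given $x_i$ and $x_j$, the terms with $l\ne i,j$ are independent, with $P_{il}\le C/N$ and $E(P_{il}|x_i)\le C/n$. So the centered sums of $P_{il}$ and of $\partial_Ja_{il}$ have conditional $L^\nu$ norm $O(N^{-1/2})$. The term $l=j$ and the discrepancy in centering are $O(1/N)$. This proves the first bound.

For the second, $P$ is symmetric, so Hölder's inequality gives $(\sum_iP_{ij}d_i^c)^\nu\le d_j^{\nu-1}\sum_iP_{ij}d_i^{c\nu}$. Condition the $i$th term on $x_i,x_j$, and use the first bound with the Cauchy–Schwarz inequality. ∎

**Lemma A.2.** *The bounds* (A.5) *hold.*

**Proof.** For fixed $n$, $\|Z\|$ is locally bounded by a multiple of $1+\sum u_i^2$, so derivatives commute with expectations. Let $X=(x_1,\dots,x_n)$. Since $L_{ii}=0$, we have $E(Z|X)=n^{-1}\sum_i\phi(x_i,A_i)$, where
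$$\phi(x,A)=M(x)\{\tau^4(\ell(S)'T)^2+N^{-1}\ell(S)'V\ell(S)-(1-\psi(S))\sigma^2(x)\}.$$
Also $\mathcal R=E\phi(x_1,\bar A(x_1))$. We claim that
$$\begin{gathered}M_i\|1-\psi_i\|\le Cd_i^c/N^2,\qquad\|\phi(x_i,A_i)-\phi(x_i,\bar A(x_i))\|\le C\rho N^{-1/2}d_i^c,\\ \|\phi(x_i,A_i)-\phi(x_i,A_i-a_{ij})\|\le C\rho P_{ij}d_i^c.\end{gathered}\tag{A.9}$$
For the first two terms of $\phi$ this is (A.1). For the terms involving $1-\psi$, let $M_i>0$. If $d_i<\gamma N^{1/2}$, then $\psi$ is identically one near each matrix involved, and these terms vanish with all their derivatives. Otherwise we may multiply the bounds from (A.1) by $(d_i/\gamma)^4N^{-2}\ge1$. This proves (A.9). Its second inequality and Lemma A.1 give the bound for $EZ-\mathcal R$.

The Efron–Stein inequality states that, for a function $F$ of independent variables, $\operatorname{Var}F\le\sum_jE(F-F_j)^2$ whenever $F_j$ does not depend on the $j$th variable (Boucheron, Lugosi and Massart (2013, Theorem 3.1)). By (A.9), deleting $x_j$ changes $\sum_i\phi(x_i,A_i)$ by $O_*(\rho G_j)$. Applying the inequality to each $\partial_J$ gives
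$$E\|E(Z|X)-EZ\|^2\le C\rho^2/n.$$

It remains to bound $Z-E(Z|X)$. With $\mathbf M=\operatorname{diag}(M_i)$, we have $nZ=b'\mathbf Mb+\alpha'u+u'Bu$, where
$$\alpha=2(L-I)'\mathbf Mb,\qquad B=L'\mathbf ML-2\mathbf ML-\mathbf M\operatorname{diag}(1-\psi_i).$$
By (A.1) and (A.3), $\|L_{ij}\|\le CP_{ij}d_i^c$ and $\|b_i\|\le C\tau^2d_i^c$. Using $P_{il}\le C/N$, $\sum_lP_{il}\le d_i$ and (A.9), we obtain
$$\|\alpha_j\|\le C\tau^2G_j,\qquad\max_l\|B_{jl}\|\le CG_j/N,\qquad\sum_l\|B_{jl}\|\le CG_j .$$
Given $X$, each of the families $\{u_j\}$, $\{u_ju_l:j<l\}$ and $\{u_j^2-\sigma^2(x_j)\}$ is orthogonal, and $\sigma^2$ is bounded. Therefore
$$\begin{aligned}n^2E\big(\|Z-E(Z|X)\|^2\,\big|\,X\big)&\le C\sum_j\Big\{\|\alpha_j\|^2+\sum_l\|B_{jl}\|^2+\|B_{jj}\|^2E(u_j^4|x_j)\Big\}\\&\le C\rho\sum_jG_j^2\{1+E(u_j^4|x_j)\}.\end{aligned}$$
By Lemma A.1, the expectation of the last expression is at most $Cn\rho$. ∎

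**Lemma A.3.** *The bound* (A.6) *holds.*

**Proof.** Assume (M1) and let $M(x)>0$. Put $\pi(x,z)=\{1-z'\nabla f(x)/f(x)\}/f(x)$, and define $\ell^*$ by $p(v)'\ell^*=\pi(x,hv)$. Then $\pi(x,z)f(x+z)=1+O(|z|^2)$ for all $z$. This follows from Taylor's formula near zero and from boundedness elsewhere. By (A.3), $\bar S\ell^*=e_1+O_*(\tau^2)$, so $\bar\ell=\ell^*+O_*(\tau^2)$. Hence
$$\bar\Omega=\int K^2\pi(x,hv)^2(\sigma^2f)(x+hv)dv+O_*(\tau^2)=\kappa^q\sigma^2(x)/f(x)+O_*(\tau^2),$$
because the linear Taylor term integrates to zero.

Let $\Delta(x,z)$ be $\pi(x,z)R(x,z)f(x+z)$ minus the quadratic and cubic Taylor terms of $g$ at $x$. Then $|\Delta|\le C\min\{|z|^3,|z|^4\}$. The cubic term integrates to zero against $K$, so
$$\bar b=\beta+\delta+O_*(\tau^4),\qquad\delta=\int K(v)\Delta(x,hv)dv=O_*(\tau^3).$$
Thus $\bar b^2=\beta^2+2\beta\delta+O_*(\tau^6)$. The cross term is
$$\int\beta\delta Mf\,dx=\frac{\kappa_2}2\sum_sh_s^2\int K(v)\Gamma_s(hv)dv,\qquad\Gamma_s(z)=\int(g_{ss}Mf)(x)\Delta(x,z)dx .$$
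We have $|\Gamma_s(z)|\le C|z|^4$, and $\Gamma_s$ is locally Lipschitz with $|\nabla\Gamma_s(z)|\le C|z|^3$. Near zero, the gradient bound is Taylor's formula. Elsewhere, $\Gamma_s$ is a cubic polynomial plus a compactly supported Lipschitz function. To see this, substitute $y=x+z$, which moves the dependence on $z$ from the discontinuous factor $f(x+z)$ to Lipschitz factors. Since $\int|v|^4K<\infty$, the cross term and its gradient in $\theta$ are $O(\tau^6)$. This proves the first case.

Under (M2), take $\pi=1/f(x)$ and put
$$\varepsilon(x)=\tau+\int(1+|v|)^{-1}k(v)\mathbf 1(x+hv\notin\mathcal S)dv\le C.$$
Both $f$ and $\sigma^2f$ change by $O(|z|+\mathbf 1(x+z\notin\mathcal S))$ between $x$ and $x+z$. So (A.3) gives, in turn,
$$\bar\ell=e_1/f+O_*(\varepsilon),\qquad\bar\Omega=\kappa^q\sigma^2/f+O_*(\varepsilon),\qquad\bar b=\beta+O_*(\tau^2\varepsilon).$$
Each axis-parallel line meets $\mathcal S$ in a bounded number of intervals. Shifting one coordinate at a time shows that $\{x\in\mathcal S:x+z\notin\mathcal S\}$ has volume at most $C|z|$. Hence $\int_{\mathcal S}\varepsilon\le C\tau$, which proves the second case. ∎

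**Proof of Theorem 2.2.** Choose $\psi$ to cover $\bar S(x)$ as well, and form $S$, $b$ and $\xi$ at $x$ from all $n$ observations. On $Q_1$, the bounds above give $E\|\xi\|\le C\tau_0^2$ and $E\|S-\bar S(x)\|\le C\tau_0^2$. Take $r_n\to0$ with $P(\hat\theta\in Q_{r_n})\to1$. By (A.2), with probability tending to one $\psi(S)=1$ throughout $Q_{r_n}$, and
$$\hat g(x)-g(x)=\xi(\hat h)=\xi(h^0)+o_p(\tau_0^2).$$
At $h^0$, $\ell(S)\to e_1/f(x)$ in probability and $b=\beta+o_p(\tau_0^2)$. With $K_j=K((x_j-x)/h^0)$, it follows that
$$N^{1/2}(\xi-\beta)=f(x)^{-1}N^{-1/2}\sum_jK_ju_j+o_p(1).$$
The variance of the leading term tends to $\kappa^q\sigma^2(x)/f(x)$. Lyapunov's condition is $nN^{-2}E(K_1^4u_1^4)\to0$. For $q\le4$ it holds by dominated convergence, since $nN^{-2}$ is bounded. If $E(u_1^4|x_1)$ is bounded, the expression is $O(1/N)$. Finally, $\hat h$ may replace $h^0$ in $N$ and $\beta$ by Theorem 2.1. ∎

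**Proof of Proposition 2.1.** Let $x_i$ be uniform on $[0,1]^q$, with independent standard normal errors, and take $\eta_n^{-1}=t_n=\log n$. Let $g\not\equiv0$ be smooth with compact support in the open cube. Let $w$ be a smooth symmetric density supported on $[-1,1]$, with $0<w\le2/3$ on $(-1,1)$.

If $\zeta\ge0$ and $\sum_s\zeta_sg_{ss}\equiv0$, integration against $g$ gives $\sum_s\zeta_s\int(\partial g/\partial x_s)^2=0$, so $\zeta=0$. Hence $\chi$ is coercive and strictly convex, and (A3) holds. A minimizer $\hat h$ exists with probability tending to one. Indeed, the argument of Step 1 makes all fits nonsingular at $h^0/2$, hence at all larger bandwidths, and Step 2 confines the search to a neighborhood of $h^0$.

For small $h$, both $\bar b$ and $\beta$ vanish near the boundary. The first part of Lemma A.3 then shows that $\int(\bar b^2-\beta^2)$ and its gradient are $O(\tau^6)$.

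Next split the cube according to which coordinates $x_s$ lie within $h_s$ of a face. Rescaling those coordinates shows that $\int\bar\Omega\,dx$ is a polynomial in $h$. Suppose only $x_s$ is near a face, at distance $th_s$. Then $\bar\Omega=\kappa^{q-1}\int w_t^2$, where the equivalent kernel $w_t$ integrates to one over an interval of length $1+t$. So $\int w_t^2\ge1/(1+t)$, while $\kappa\le2/3$. Therefore
$$\int\bar\Omega\,dx=\kappa^q+c_1\sum_sh_s+\text{terms of higher degree},\qquad c_1\ge2\kappa^{q-1}(\log2-2/3)>0 .$$

It follows that $CV^+=CV_L+c_1N^{-1}\sum_sh_s$ satisfies (A.6) with the bound $C\rho\tau^2$. In terms of $a=h/\tau_0$,
$$\tau_0^{-4}CV^+=\chi+\tau_0c_1\frac{a_1+\dots+a_q}{a_1\cdots a_q}.$$
The last fraction has nonzero gradient, and $\chi$ has positive definite Hessian at its minimum. By the implicit function theorem, $CV^+$ has a local minimizer
$$\theta^+=\theta^0+\tau_0\{\mu+o(1)\},\qquad\mu\ne0,$$
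with quadratic growth as in (A.7) on a fixed neighborhood. Steps 1 and 3, applied to $\theta^+$ and $CV^+$, give $\hat\theta-\theta^+=O_p(\tau_0^{\min\{q/2,2\}})$. For $q\ge3$ this is $o_p(\tau_0)$, so $(\hat\theta-\theta^0)/\tau_0\to\mu$ in probability. ∎

## B. Proof of Theorem 3.1

Add the coordinates $\theta_{q+s}=\log(\lambda_s+\tau_0^2)$, and redefine $\tau^2=|h|^2+\sum_s(\lambda_s+\tau_0^2)$. Use only cubes on which $\lambda\ge0$, shifting $Q_r$ if necessary. Include the discrete weight in $K$ when defining $a_{ij}$ and $L_{ij}$, and let $R=g(x_j)-g(x_i)-(x_j^c-x_i^c)'\nabla g(x_i)$. A pair in different cells has bounded $R$ and discrete weight $O_*(\tau^2)$. So $\|a_{ij}\|\le CP_{ij}$ still holds, and the proofs of (A.4) and Lemmas A.1 and A.2 are unchanged.

In Lemma A.3, the other cells add $O_*(\tau^2)$ to $\bar S$ and $\bar V$, so the expansions of $\bar\ell$ and $\bar\Omega$ stand. A cell differing in two or more coordinates adds $O_*(\tau^4)$ to $\bar b$. For a cell differing only in coordinate $s$, the weight is $\lambda_s$, and the factor $\pi Rf$ equals $[g(\tilde x)-g(x)]f(\tilde x)/f(x)$ at $z=0$. Under (M1), the remainder is a linear term, which integrates to zero, plus $O(|z|^2)$. Under (M2), it is $O(|z|+\mathbf 1(x^c+z\notin\mathcal S))$. These cells therefore add $\sum_s\lambda_sD_s$ to $\bar b$, with error $O_*(\tau^4)$ or $O_*(\tau^2\varepsilon)$ respectively. In the cross term, $D_s$ is treated exactly as $g_{ss}$ was. Thus (A.6) holds.

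For (A.7), put $\zeta=(h_1^2,\dots,h_q^2,\lambda')'/\tau_0^2$. Then $\chi$ has the same form as before, and uniqueness again gives $B_0>0$ and $CV_L\asymp\rho$. For a feasible unit direction $\mu$ at the minimizer $\zeta^0$ and small $t>0$,
$$\chi(\zeta^0+t\mu)-\chi(\zeta^0)\ge t^2\Big\{\mu'\nabla\chi(\zeta^0)+\mu'\Lambda\mu+C^{-1}\sum_{s\le q}\mu_s^2\Big\}.$$
The three terms are nonnegative. If all vanished, $\chi$ would be constant along $\mu$, contradicting uniqueness. By compactness their sum is bounded below by a positive constant, and convexity then gives (A.7).

Steps 1 to 3, with $O((\log n)^{q+q_d})$ cubes in Step 2, yield $\hat\theta-\theta^0=O_p(\tau_0^\epsilon)$. In the new coordinates this says that $\hat\lambda-\lambda^0=O_p(\tau_0^{2+\epsilon})$. ∎
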